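# The Critical Dimension of Aggregated KSD Tests with the Inverse Multiquadric Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests based on the Kernel Stein Discrepancy (KSD) commonly use the inverse multiquadric (IMQ) kernel $(\lambda^2+|x-y|^2)^{-b}$, and KSDAgg aggregates them over bandwidths $\lambda$ reaching almost to zero. We determine how much bandwidth selection can achieve for this kernel. Over Sobolev balls of smoothness $s$ in $\mathbb R^d$, we find the best uniform separation rate among all tests that are nondecreasing in the KSD statistics. It is the minimax rate $N^{-2s/(4s+d)}$ if and only if $d<4+4b$, which means $d\le5$ for the default $b=1/2$. At $d=4+4b$, the sample size $N$ is replaced by $N/\sqrt{\log N}$. For larger $d$, the rate is $N^{-s/(2s+d-2-2b)}$, even for a test tuned with knowledge of the alternative. In that regime, KSDAgg pays no price in rate for the size of its collection, but it does no better than the single test with bandwidth zero. Signed differences of the same statistics recover the minimax rate.

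## 1 Introduction

The KSD (Chwialkowski et al., 2016; Liu et al., 2016) compares a sample with a model through the model's score function. The power of the resulting test depends on a bandwidth. KSDAgg (Schrab, Guedj and Gretton, 2022) avoids choosing one by running many tests at adjusted levels.

The Sobolev rates in that paper concern the Gaussian kernel. Its experiments all use the IMQ kernel with $b=1/2$, at bandwidths as small as $2^{-20}$ times the median distance. The authors report that this smallest bandwidth is among those that reject on MNIST. They also report that enlarging the collection leaves the power unchanged.

We ask what such bandwidths can detect. As $\lambda\to0$, the IMQ kernel converges to the Riesz kernel $|x-y|^{-2b}$. The corresponding Stein kernel has a singularity of order $|x-y|^{-2-2b}$, which is square-integrable when $d>4+4b$. In these dimensions the null fluctuations come from distant pairs of points, however small the bandwidth, and they can mask a fine-scale discrepancy. We show that no monotone rule for selecting or combining bandwidths removes this effect.

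**Related work.** For the Maximum Mean Discrepancy, a shrinking bandwidth gives the Sobolev minimax rate (Li and Yuan, 2024; Schrab et al., 2023). Hagrass and Sriperumbudur (2026) prove this for every integrable translation-invariant kernel with positive spectral density. For the KSD, Schrab et al. (2022) consider restricted Sobolev balls, and Schrab (2025) measures separation through the difference in scores.

The closest negative results concern one fixed statistic. Balasubramanian et al. (2021) show that fixed-kernel tests are suboptimal. Hagrass et al. (2024, Theorem 7) show this for the KSD, over classes defined by the Stein kernel, and repair it by spectral regularisation. Gerber et al. (2023) obtain exponents of the same form as ours for energy distances, and show that the half-space two-sample test is suboptimal. These results leave open what varying and aggregating the bandwidth can achieve.

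The IMQ kernel owes its popularity to Gorham and Mackey (2017), who showed that its slow decay lets the KSD control weak convergence. Stein kernels built from Riesz kernels appear in the work of Teolis and de Hoop (2026) on Stein variational gradient descent. A non-monotone combination of kernel statistics was proposed by Chatterjee and Bhattacharya (2023). We know of no earlier work identifying the critical dimension.

**Contributions.** Our main result, Theorem 3.4, is a lower bound for every monotone test. It holds simultaneously over all bandwidths, all exponents up to $b$, and all weights. Its proof constructs a sample that is nearly indistinguishable from a null sample, but whose statistics all exceed those of a sample from the alternative. We match this bound up to constants, including the logarithm at the critical dimension. We also prove a guarantee for KSDAgg that does not depend on the number of bandwidths, and we show that dropping monotonicity restores the minimax rate.

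## 2 Notation

We observe i.i.d. points $X_1,\dots,X_N$ with density $q$ on $\mathbb R^d$, and test $q=p$. Write $v=\nabla\log p$ and $\psi=q-p$. We fix $s,R,M,b>0$ and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. The alternatives are the densities in
$$\mathcal Q=\Big\{q:\ q(x)\le Me^{-|x|/M},\ \ \int|\xi|^{2s}|\widehat\psi(\xi)|^2\,d\xi\le(2\pi)^dR^2\Big\}.$$
The *uniform separation rate* of a test is the infimum of those $\rho$ for which its type II error is at most $\beta$ at every $q\in\mathcal Q$ with $\|\psi\|_2\ge\rho$.

With $u=\lambda^2+|x-y|^2$, the Stein kernel of the IMQ kernel $u^{-b}$ is
$$h_\lambda(x,y)=\frac{v(x)\cdot v(y)}{u^{b}}+2b\,\frac{(v(x)-v(y))\cdot(x-y)+d}{u^{b+1}}-4b(b+1)\frac{|x-y|^2}{u^{b+2}}.\tag{1}$$
Its mean under $q\otimes q$ is $\mathrm{KSD}^2_\lambda(q)$. We use the rescaled $U$-statistics
$$Z(h)=\frac1N\sum_{i\ne j}h(X_i,X_j),\qquad Z_\lambda=Z(h_\lambda).$$
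The diagonal is omitted, so $\lambda=0$ is allowed. We write $Z_{\lambda,b'}$ when the exponent is $b'$ instead of $b$.

Set $d_*=4+4b$ and $a=d-2-2b$, so that $d>d_*$ exactly when $a>d/2$. Define
$$\rho_N=\begin{cases}N^{-2s/(4s+d)}&\text{if }d<d_*,\\ \big(N/\sqrt{\log N}\big)^{-2s/(4s+d)}&\text{if }d=d_*,\\ N^{-s/(2s+a)}&\text{if }d>d_*.\end{cases}\tag{2}$$

All results are under the assumptions of Appendix A and hold for all sufficiently large $N$. Positive constants $c,C$ may depend on $p$, $d$ and the fixed parameters, but not on $N$ or $q$.

## 3 Construction of tests and bounds

### 3.1 Single test

The *single test* at level $\alpha'$ uses the parametric bootstrap. It recomputes its statistic on $B\ge1/\alpha'$ independent samples from $p$. It rejects if fewer than $\lfloor\alpha'(B+1)\rfloor$ of these values are greater than or equal to the observed one. By exchangeability, it has level $\alpha'$.

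**Theorem 3.1.** *The single test at level $\alpha$ based on $Z_\lambda$ has uniform separation rate at most $C\rho_N$ in each of the following cases:*

*(i) $d>d_*$ and $0\le\lambda\le N^{-1/a}$;*

*(ii) $d=d_*$ and $\lambda=1/N$.*

The proof is in Appendix C.1. Neither choice of bandwidth involves $s$.

### 3.2 Aggregated test

We recall KSDAgg with the parametric bootstrap (Schrab et al., 2022, Algorithm 1). It takes a finite collection $\Lambda$ and weights $w_\lambda$. For $u>0$, the threshold at $\lambda$ is the $\lceil(B_1+1)(1-uw_\lambda)\rceil$-th smallest among the observed statistic and $B_1$ simulated ones. Let $\widehat P_u$ be the fraction of $B_2$ further simulated samples that exceed some threshold. Each simulated sample is shared by all bandwidths.

The algorithm performs $B_3$ bisection steps on $[0,\min_\lambda w_\lambda^{-1}]$, moving up when $\widehat P_u\le\alpha$. It takes $u$ to be the final lower endpoint, and rejects if some $Z_\lambda$ exceeds its threshold.

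**Theorem 3.2.** *Let $d>d_*$ and $\bar\lambda>0$. There are constants $B_0$ and $C$ such that the following holds for all $B_1,B_2,B_3\ge B_0$ and every finite $\Lambda\subset[0,\bar\lambda]$ with $\min\Lambda\le N^{-1/a}$. KSDAgg with uniform weights has type I error at most $\alpha+1/B_2$ and uniform separation rate at most $C\rho_N$.*

The proof is in Appendix C.2. For uniform weights, the power condition of Schrab et al. (2022, Theorem 3.3) contains a factor $\log|\Lambda|$ and requires $B_1\gtrsim|\Lambda|^2$. Here neither the rate nor the simulation budget depends on $|\Lambda|$.

Below the critical dimension, aggregation reaches the minimax rate. The next result is proved in Appendix C.1.

**Proposition 3.3.** *Let $d<d_*$, and let $J$ be the largest power of two not exceeding $N^{2/(4s+d)}$. For each dyadic $\lambda\in[1/J,1/2]$, run the single test at level $\alpha(1-2^{-d/2})(J\lambda)^{-d/2}$, and reject if any of them does. This test has level $\alpha$ and uniform separation rate at most $C\rho_N$.*

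### 3.3 Limits of bandwidth selection

Call a test *monotone* if its rejection probability, given the data, is a nondecreasing function of the family
$$\big(Z_{\lambda,b'}\big)_{\lambda\ge0,\ 0<b'\le b}$$
in the pointwise order. Single tests and weighted Bonferroni tests are monotone. So are maximum, mean and log-sum-exp pooling (Biggs et al., 2023; Schrab, 2025), when used with deterministic normalisations and the parametric bootstrap.

KSDAgg is monotone for every collection and all weights. To see this, fix the simulated samples and raise the observed statistics. No threshold decreases, so no $\widehat P_u$ increases, and the bisection returns a value of $u$ at least as large. The test at $\lambda$ rejects exactly when at least $\lceil(B_1+1)(1-uw_\lambda)\rceil$ simulated values lie below $Z_\lambda$. This event is preserved when $u$ and $Z_\lambda$ increase.

**Theorem 3.4.** *Let $d\ge d_*$ and $\varepsilon>0$. There is $c>0$ such that, for every large $N$, some $q_N\in\mathcal Q$ with $\|q_N-p\|_2\ge c\rho_N$ satisfies*
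$$\mathbb P_{q_N}(\Delta=1)\le\mathbb P_p(\Delta=1)+\varepsilon\qquad\text{for every monotone test }\Delta.$$

The proof is in Appendix C.3. The alternative does not depend on the test. The bound therefore covers uncountable collections, as well as collections and weights chosen with knowledge of $q_N$. It also covers the selection of a bandwidth on held-out data, by conditioning on that data.

### 3.4 Uniform separation rates over Sobolev balls

The minimax rate over $\mathcal Q$ is $N^{-2s/(4s+d)}$. Appendix C.4 recalls the lower bound, which follows Ingster (1987). Together with Theorem 3.1, Proposition 3.3 and Theorem 3.4, it gives the following.

**Corollary 3.5.** *The best uniform separation rate among monotone tests of level $\alpha$ lies between $c\rho_N$ and $C\rho_N$. It is minimax optimal if and only if $d<4+4b$.*

For $b=1/2$, the sample sizes needed to detect a difference of $L^2$ norm $\rho$ have the following orders.

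| Dimension | Best monotone test | Best test |
|---|---|---|
| $d\le5$ | $\rho^{-2-d/(2s)}$ | $\rho^{-2-d/(2s)}$ |
| $d=6$ | $\rho^{-2-3/s}\sqrt{\log(1/\rho)}$ | $\rho^{-2-3/s}$ |
| $d\ge7$ | $\rho^{-2-(d-3)/s}$ | $\rho^{-2-d/(2s)}$ |

The classical sample size for estimating a density to accuracy $\rho$ is $\rho^{-2-d/s}$. For large $d$, monotone IMQ tests thus lose most of the advantage of testing over estimation.

The statistics nevertheless contain enough information for an optimal test. It can be extracted by differencing across bandwidths, in the manner of Richardson extrapolation.

**Theorem 3.6.** *Let $d\ge d_*$, $m=\lfloor(d-d_*)/4\rfloor+1$ and $\lambda=2^{-m}N^{-2/(4s+d)}$. The single test at level $\alpha$ based on*
$$\sum_{j=0}^m c_jZ_{2^j\lambda},\qquad c_j=\prod_{0\le i\le m,\ i\ne j}(4^i-4^j)^{-1},$$
*has uniform separation rate at most $CN^{-2s/(4s+d)}$.*

The proof is in Appendix C.4. For $b=1/2$ and $6\le d\le9$, the statistic is a multiple of $Z_\lambda-Z_{2\lambda}$.

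## 4 Implementation and limitations

**Choice of exponent.** Differencing cancels the tail of the kernel. One can also take $b>d/4-1$ from the start, but this conflicts with the usual reason for choosing the IMQ kernel. Gorham and Mackey (2017) prove convergence control for $b\in(0,1)$. Theorem 3.4 with $b=1$ shows that monotone aggregation over this entire family is suboptimal for $d\ge8$, by a power of $N$ for $d\ge9$. Their Theorem 6 shows that convergence control fails for a Gaussian model when $b>1$ and $d>2b/(b-1)$. For $d\ge10$, this includes every exponent for which a monotone test is optimal.

**Scope.** Theorem 3.4 does not cover wild bootstrap thresholds, or a median bandwidth computed from the test sample itself. Both use the data other than through the statistics. The tests of Proposition 3.3 and Theorem 3.6 use $s$. All rates are worst-case statements in fixed dimension, and we do not track how the constants depend on $d$.

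# Supplementary material

## A Assumptions

- The density $p$ is positive and $C^1$ on $\mathbb R^d$, and its score $v$ is Lipschitz.
- $2p(x)\le Me^{-|x|/M}$ for all $x$.
- The measure $p^2dx$ satisfies a Poincaré inequality: $\inf_{y\in\mathbb R}\int(f-y)^2p^2\le C\int|\nabla f|^2p^2$ for all $f\in C^1\cap L^2(p^2)$.

Theorem 3.4 does not use the third assumption. That assumption holds for log-concave $p$, and for smooth $p$ with $x\cdot v(x)\le-c|x|$ outside a ball (Bakry et al., 2008). In particular, for large $M$, all three hold for finite Gaussian mixtures with a common covariance. This includes the Gaussian–Bernoulli restricted Boltzmann machine tested in dimension 50 by Schrab et al. (2022).

## B Background on IMQ and Gaussian Stein kernels

**Conventions.** We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|\cdot\|$ for the norm of $L^2(p)$ or $L^2(p\otimes p)$. Let $L_0^2(p)$ be the mean-zero subspace of $L^2(p)$. A symmetric kernel $h$ is *centred* if $\int h(x,y)p(x)\,dx=0$. We identify it with its integral operator on $L^2_0(p)$, whose Hilbert–Schmidt norm is $\|h\|$. For signed measures, write $\mu(f)=\int f\,d\mu$ and $h(\mu,\mu')=\iint h\,d\mu\,d\mu'$.

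**Scale mixture.** The Gaussian kernel $K_t(x-y)=e^{-|x-y|^2/t^2}$ has the centred Stein kernel
$$g_t(x,y)=\Big[v(x)\cdot v(y)+\frac{2(v(x)-v(y))\cdot(x-y)+2d}{t^2}-\frac{4|x-y|^2}{t^4}\Big]K_t(x-y).$$
The Gamma integral gives, for $x\ne y$,
$$h_\lambda=\int_0^\infty g_t\,e^{-\lambda^2/t^2}\,\nu(dt),\qquad\nu(dt)=\frac2{\Gamma(b)}t^{-2b-1}dt.\tag{3}$$

**Norm bounds.** For $t\le1$ we have $|g_t(x,y)|\le Ct^{-2}(1+|y|)^2e^{-|x-y|^2/(2t^2)}$. For $t\ge1$ we have $|g_t|+t^3|\partial_tg_t|\le C(1+|x|+|y|)^4$. Using Schur's test for the operator norm, we get
$$\begin{aligned}&\|g_t\|\le Ct^{d/2-2},\qquad\|g_t\|_{\rm op}\le\sup_x\int|g_t(x,y)|p(y)\,dy\le Ct^{d-2}&&(t\le1),\\&\|g_t\|\le C,\qquad\|\partial_tg_t\|\le Ct^{-3}&&(t\ge1).\end{aligned}\tag{4}$$
The same bounds hold with any $q\in\mathcal Q$ in place of $p$. They justify integrating (3) against these densities, including at $\lambda=0$ when $a>0$.

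By (1), $|h_\lambda(x,y)|\le C(1+|x|)(1+|y|)(1+u^{-b-1})$. Hence, for $q\in\mathcal Q$ and $\lambda\le1/2$,
$$\mathbb E_{q,q}h_\lambda^2\le C+C\int_{|x|\le1}\frac{dx}{(\lambda^2+|x|^2)^{2b+2}}\le C\begin{cases}\lambda^{2a-d}&\text{if }d<d_*,\\\log(1/\lambda)&\text{if }d=d_*,\\1&\text{if }d>d_*.\end{cases}\tag{5}$$

**Quadratic form.** Let $\psi$ be any function with $\int(1+|x|)|\psi|<\infty$, and set $D\psi=\nabla\psi-v\psi$ in the sense of distributions. Let $\phi_t$ be the density of $\mathcal N(0,t^2I/4)$. Integration by parts and Plancherel's theorem give
$$G_t(\psi):=\iint g_t(x,y)\psi(x)\psi(y)\,dx\,dy=\langle D\psi,K_t*D\psi\rangle=\pi^{d/2}t^d\|\phi_t*D\psi\|_2^2.\tag{6}$$
So $g_t$ is positive semidefinite, and $t^{-d}G_t(\psi)$ is nonincreasing in $t$. For $\psi=q-p$, centring gives $G_t(\psi)=\mathbb E_{q,q}g_t$.

**Variance.** Let $h$ be positive semidefinite with $\mathbb E_{q,q}h^2\le\sigma^2$. Its operator $T$ on $L^2(q)$ satisfies $\int(T1)^2q\le\|T\|_{\rm op}\int(T1)q\le\sigma\,\mathbb E_{q,q}h$. Hoeffding's variance formula then yields
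$$\operatorname{var}_qZ(h)\le4\sigma\,\mathbb E_qZ(h)+2\sigma^2.\tag{7}$$

## C Proofs

### C.1 Proofs of Theorem 3.1 and Proposition 3.3

**Lemma C.1.** *Let $h$ be centred and positive semidefinite, with $\mathbb E_{p,p}h^2$ and $\mathbb E_{q,q}h^2$ at most $\sigma^2$. There is $C$, depending only on $\beta$, such that the single test at level $\alpha'$ has type II error at most $\beta$ whenever $\mathbb E_qZ(h)\ge C\sigma/\sqrt{\alpha'}$.*

*Proof.* Put $z=\sigma\sqrt{8/(\alpha'\beta)}$. By (7), $\mathbb P_p(Z(h)>z)\le\alpha'\beta/4$. By Markov's inequality, with probability at least $1-\beta/2$, fewer than $\alpha'(B+1)/2\le\lfloor\alpha'(B+1)\rfloor$ simulated values exceed $z$. On that event the test rejects if $Z(h)>z$. By (7) and Chebyshev's inequality, $\mathbb P_q(Z(h)\le z)\le\beta/2$ for large $C$. ∎

The next lemma combines a Littlewood–Paley decomposition with a commutator estimate of Friedrichs type.

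**Lemma C.2.** *Fix $\theta>0$. Let $J$ be a sufficiently large power of two, and let $q\in\mathcal Q$ satisfy $\|\psi\|_2\ge2RJ^{-s}$. There is a dyadic $t\in[1/J,1/2]$ such that*
$$\mathrm{KSD}^2_\lambda(q)\ge c\,t^a(Jt)^{-\theta}\|\psi\|_2^2\qquad\text{for all }0<\lambda\le t.$$
*The bound also holds at $\lambda=0$ if $a>0$.*

*Proof.* By (6), $G_{t'}\ge2^{-d}G_t$ for $t'\in[t/2,t]$. Restricting (3) to this interval gives $\mathrm{KSD}^2_\lambda(q)\ge ct^{a+2}\|\phi_t*D\psi\|_2^2$ for $\lambda\le t$. It therefore suffices to find a constant $\kappa>0$ for which the following is impossible:
$$t\|\phi_t*D\psi\|_2\le\kappa(Jt)^{-\theta/2}\|\psi\|_2\quad\text{for all dyadic }t\in[1/J,1/2].\tag{8}$$

Assume (8), and put $u_t=\phi_t*\psi$. We have
$$(Du_t-\phi_t*D\psi)(x)=\int\phi_t(x-y)\big(v(y)-v(x)\big)\psi(y)\,dy.$$
Since $v$ is Lipschitz, Young's inequality gives
$$\|Du_t\|_2\le\big(\kappa t^{-1}(Jt)^{-\theta/2}+Ct\big)\|\psi\|_2.\tag{9}$$
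Integration by parts gives $\|Du_t\|_2^2=\|\nabla u_t\|_2^2+\|vu_t\|_2^2+\int u_t^2\operatorname{div}v$. As $\operatorname{div}v$ is bounded,
$$t^2\|\nabla u_t\|_2^2\le\big(2\kappa^2(Jt)^{-\theta}+Ct^2\big)\|\psi\|_2^2.\tag{10}$$
Take a dyadic $\tau\asymp(\log J)^{-d}$, and split $\|\psi\|_2^2=(2\pi)^{-d}\int|\widehat\psi|^2$ into three ranges.

*High frequencies.* The range $|\xi|>J$ contributes at most $R^2J^{-2s}\le\|\psi\|_2^2/4$.

*Intermediate frequencies.* If $1/\tau\le|\xi|\le J$, some dyadic $t\in[1/J,\tau]$ has $1\le t|\xi|\le2$. Summing (10) over these $t$ bounds the contribution of this range by $C(\kappa^2+\tau^2)\|\psi\|_2^2$.

*Low frequencies.* The range $|\xi|<1/\tau$ contributes at most $C\|u_\tau\|_2^2$. For large $J$, (9) gives $\|Du_\tau\|_2\le C\tau\|\psi\|_2$. Since $Du_\tau=p\nabla(u_\tau/p)$, the Poincaré inequality provides $y\in\mathbb R$ with $\|u_\tau-yp\|_2\le C\tau\|\psi\|_2$.

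We have $\int u_\tau=0$ and $|u_\tau|\le Ce^{-|x|/M}$. So a ball $\mathcal B$ of radius $C\log J$ about the origin satisfies $|\int_{\mathcal B}u_\tau|\le J^{-s-1}$ and $\int_{\mathcal B}p\ge1/2$. By the Cauchy–Schwarz inequality on $\mathcal B$,
$$|y|/2\le J^{-s-1}+C(\log J)^{d/2}\tau\|\psi\|_2=o(1)\|\psi\|_2.$$
Hence $\|u_\tau\|_2=o(1)\|\psi\|_2$ as $J\to\infty$, uniformly in $q$.

For small $\kappa$ and large $J$, the three contributions sum to less than $\|\psi\|_2^2$, a contradiction. ∎

Let $J$ be the largest power of two not exceeding $\rho_N^{-1/s}$. Suppose that $\|\psi\|_2\ge C_0\rho_N$, where $C_0\ge2^{s+1}R$ is a large constant.

For $d\ge d_*$, put $\ell_N=1$ if $d>d_*$ and $\ell_N=\sqrt{\log N}$ if $d=d_*$. In both cases $\rho_N=(N/\ell_N)^{-s/(2s+a)}$. The bandwidths in Theorem 3.1 are at most $1/J$, so Lemma C.2 with $\theta=a$ gives
$$\mathbb E_qZ_\lambda\ge cNJ^{-a}\|\psi\|_2^2\ge cC_0^2\ell_N.\tag{11}$$
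By (5) we may take $\sigma=C\ell_N$ in Lemma C.1. This proves Theorem 3.1.

In Proposition 3.3, the levels sum to at most $\alpha$. Apply Lemma C.2 with $\theta=d/4$, and consider the test at $\lambda=t$. Since $N\rho_N^2\ge J^{d/2}$,
$$\mathbb E_qZ_t\ge cC_0^2J^{d/2}t^a(Jt)^{-d/4}=cC_0^2\,t^{a-d/2}(Jt)^{d/4}.$$
Lemma C.1 applies with $\sigma=Ct^{a-d/2}$ and $\alpha'\asymp(Jt)^{-d/2}$. ∎

### C.2 Proof of Theorem 3.2

**Level.** Condition on the first $B_1$ simulated samples. Define the rank of any other sample as the maximum over $\lambda$ of the number of first-batch values below its statistic. If KSDAgg rejects, then $\widehat P_u\le\alpha$ at the returned $u$. So at most $\alpha B_2$ second-batch samples have rank at least that of the observed sample. Under the null, exchangeability bounds the probability of this event by $(\alpha B_2+1)/(B_2+1)\le\alpha+1/B_2$.

**Bounds uniform in the bandwidth.** Let $\overline Z=\sup_{\lambda\le\bar\lambda}|Z_\lambda|$ and $\underline Z=\inf_{\lambda\le\bar\lambda}Z_\lambda$. Since $d>d_*$, (4) gives $\int\|g_t\|\,d\nu<\infty$. By (3) and (7), $\mathbb E_p\overline Z\le C$.

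We claim that for every $z$ there is $\pi_0>0$ with $\mathbb P_p(\underline Z>z)\ge\pi_0$ for large $N$. Take $e\in C_c^\infty\cap L^2_0(p)$ with $\|e\|=1$, and let $q'=(1+Ae/\sqrt N)p$ for a constant $A$. Since $D(ep)=p\nabla e\ne0$, for all $\lambda\le\bar\lambda$ we have
$$\mathbb E_{q'}Z_\lambda\ge\mathbb E_{q'}Z_{\bar\lambda}\ge cA^2.$$
Also $q'\le2p$ and $\mathbb E_{q'}Z(g_t)\le A^2\|g_t\|$. So (3) and (7) give
$$\mathbb E_{q'}\sup_\lambda|Z_\lambda-\mathbb E_{q'}Z_\lambda|\le C(1+A).$$
For large $A$ it follows that $\mathbb P_{q'}(\underline Z>z)\ge1/2$. The likelihood ratio has second moment $(1+A^2/N)^N\le e^{A^2}$ under $p$. The Cauchy–Schwarz inequality proves the claim with $\pi_0=e^{-A^2}/4$.

**Power.** Choose $z_1$ with $\mathbb P_p(\overline Z>z_1)\le\alpha/2$, and take the corresponding $\pi_0$. Then choose $z_2$ with $\mathbb P_p(\overline Z>z_2)\le\pi_0/16$. For large $B_0$, Hoeffding's inequality shows that the following hold together with probability at least $1-\beta/2$:

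1. at most $\alpha B_2$ second-batch samples have $\overline Z>z_1$;
2. at least $3\pi_0B_1/4$ first-batch samples have $\underline Z>z_1$;
3. at most $\pi_0B_1/8$ first-batch samples have $\overline Z>z_2$.

If $u/|\Lambda|\le\pi_0/2$, every threshold exceeds $z_1$ by item 2, so $\widehat P_u\le\alpha$ by item 1. Once $2^{-B_0}\le\pi_0/4$, the bisection therefore returns $u/|\Lambda|\ge\pi_0/4$. By item 3, KSDAgg then rejects whenever some $Z_\lambda>z_2$. For $\lambda=\min\Lambda$ and large $C_0$, this has probability at least $1-\beta/2$, by (5), (7) and (11). None of the constants depends on $\Lambda$. ∎

### C.3 Proof of Theorem 3.4

Starting from a null sample $X$, we build a sample $Y$ from an alternative, and a sample $X'$ whose law is close to that of $X$. We then show that, with high probability, every IMQ statistic is at least as large on $X'$ as on $Y$. A superscript on $Z$ indicates the sample used.

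For a function of the Gaussian scale $t$, set
$$\|F\|_*=\int_0^1|F_t|\,\nu(dt)+\sup_{t\ge1}|F_t|.$$
We bound the supremum using
$$\sup_{t\ge1}|F_t|\le|F_1|+\int_1^\infty|\partial_tF_t|\,dt.\tag{12}$$
Both $Y$ and $X'$ come from the following coupling.

**Lemma C.3.** *Let $d\ge d_*$, $c>0$ and $I\subseteq\{1,\dots,N\}$. Let $f\in L_0^2(p)$ depend only on $(X_i)_{i\notin I}$ and satisfy $\|f\|_\infty\le N^{-c}$. Put $\mu_i=fp$ for $i\in I$ and $\mu_i=0$ otherwise. There is a sample $Y$, equal to $X$ outside $I$, whose points in $I$ are i.i.d. with density $(1+f)p$ given $(X_i)_{i\notin I}$, such that*
$$Z^Y(g_t)-Z^X(g_t)=\frac1N\sum_{i\ne j}\Big[g_t(\mu_i,\mu_j)+2g_t(\mu_i,\delta_{Y_j}-\mu_j)\Big]+\mathcal R_t,\qquad\mathbb E\|\mathcal R\|_*\to0.$$

*Proof.* Independently for each $i\in I$, replace $X_i$ with probability $f_-(X_i)$ by a draw from the density proportional to $f_+p$. The result $Y_i$ has density $(1+f)p$.

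Let $\zeta_i=\delta_{Y_i}-\delta_{X_i}-\mu_i$, which vanishes for $i\notin I$. Given the points outside $I$, these signed measures are independent and have mean zero. For $u\in L^2(p)$ they satisfy
$$\mathbb E\,\zeta_i(u)^2\le2\int u^2|f|p\le2N^{-c}\|u\|^2.\tag{13}$$
Bilinearity gives the stated identity with $\mathcal R_t=\mathcal R(g_t)$, where
$$\mathcal R(h)=\frac1N\sum_{i\ne j}\big[2h(\zeta_i,\delta_{X_j})+h(\zeta_i,\zeta_j)\big].$$

Let $h$ be centred. Terms with $i,j\in I$ are orthogonal for distinct unordered pairs. By (13), each has second moment at most $CN^{-c}\|h\|^2$. For the terms with $j\notin I$, apply (13) to $u=\sum_{j\notin I}h(\cdot,X_j)$, which has $\mathbb E\|u\|^2\le N\|h\|^2$. Together these give $\mathbb E\mathcal R(h)^2\le CN^{-c}\|h\|^2$.

The conditional mean of $|\zeta_i|$ is at most $4p$, so (4) also gives $\mathbb E|\mathcal R_t|\le CNt^{d-2}$ for $t\le1$. Use this bound for $t<1/N$ and the second-moment bound elsewhere. By (4) and (12),
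$$\mathbb E\|\mathcal R\|_*\le CN^{1-a}+CN^{-c/2}\log N.$$
This tends to zero because $a\ge2+2b$. ∎

**Step 1: the alternative.** Let $J=\lceil\rho_N^{-1/s}\rceil$, so that $NJ^{-2s-a}\le\ell_N$. Fix an integer $r\ge4s+2d$. Fix a finite-dimensional space $E\subset C_c^\infty((0,1)^d)$ whose dimension exceeds $d+1$ times that of the polynomials of degree less than $r$.

Divide $[0,1]^d$ into $J^d$ cubes of side $1/J$, with lower corners $x_j$. By counting dimensions, there are functions $\psi_j(x)=\chi_j(J(x-x_j))$, with $\chi_j\in E$ and $\|\chi_j\|_2=1$, such that $\psi_j$ and all components of $v\psi_j$ are orthogonal to these polynomials. Then $D\psi_j$ is orthogonal to them too. For a small constant $\kappa>0$, to be chosen last, set
$$\psi=\kappa J^{-s}\sum_j\psi_j,\qquad q_N=p+\psi.$$

We have $\int\psi=0$ and $\|\psi\|_2=\kappa J^{-s}$. All norms on $E$ are equivalent, so $\|\psi\|_\infty\le C\kappa J^{-s}$ and $\|\nabla^{\lceil s\rceil}\psi\|_2\le C\kappa J^{\lceil s\rceil-s}$. Hölder's inequality gives $\int|\xi|^{2s}|\widehat\psi|^2\le C\kappa^2$. Thus $0\le q_N\le2p$ and $q_N\in\mathcal Q$, for small $\kappa$ and large $N$.

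Next, for all $t>0$,
$$\|K_t*D\psi\|_\infty+t\|\nabla K_t*D\psi\|_\infty\le C\kappa J^{1-s}t^d(1+Jt)^{-r}.\tag{14}$$
For $t\le1/J$, this follows from $\|D\psi\|_\infty\le C\kappa J^{1-s}$. For $t>1/J$, subtract from $K_t$ or $t\nabla K_t$ its Taylor polynomial of degree $r-1$ on each cube. At a point $y$, cube $j$ then contributes at most $C\kappa J^{1-s-d}(Jt)^{-r}e^{-|y-x_j|^2/(4t^2)}$. The exponentials sum to at most $C(Jt)^d$.

Write $G_t=G_t(\psi)$ and
$$T_t\psi(y)=\int g_t(x,y)\psi(x)\,dx=-(v(y)+\nabla_y)\cdot(K_t*D\psi)(y).$$
By (6) and (14), $G_t\le C\kappa^2J^{2-2s}t^d(1+Jt)^{-r}$. Hence, with $C$ independent of $\kappa$,
$$N\int_0^\infty G_t\,d\nu\le C\kappa^2NJ^{-2s-a}\le C\kappa^2\ell_N.\tag{15}$$

**Step 2: the sample from the alternative.** Apply Lemma C.3 with $I=\{1,\dots,N\}$ and $f=\psi/p$. It gives an i.i.d. sample $Y$ from $q_N$ with
$$Z^Y(g_t)-Z^X(g_t)=(N-1)G_t+\frac{2(N-1)}N\sum_j\big(T_t\psi(Y_j)-G_t\big)+\mathcal R_t.$$

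For $t\ge J^{-1/2}$, (14) gives $G_t+|T_t\psi(y)|\le C(1+|y|)J^{2-r/2}$. Restricted to this range, the first two terms have expected $*$-norm at most $CNJ^{2+b-r/2}$, which tends to zero by the choice of $r$.

For $t<J^{-1/2}$, the middle term has mean zero and variance at most $8N\|T_t\psi\|^2\le8N\|g_t\|_{\rm op}G_t$. By (4), (15) and the Cauchy–Schwarz inequality, its expected $*$-norm on this range is at most $CJ^{-a/4}\ell_N^{1/2}\to0$. Therefore
$$Z^Y(g_t)-Z^X(g_t)=(N-1)G_t\,\mathbf 1\{t<J^{-1/2}\}+\mathcal R'_t,\qquad\mathbb E\|\mathcal R'\|_*\to0.\tag{16}$$

**Step 3: a nearly null sample.** We bias a small fraction of $X$ towards the fluctuations of the remaining points. An operator $W$ specifies which fluctuations are reinforced.

Fix an orthonormal basis of $L_0^2(p)$ consisting of bounded functions. Let $\Pi$ project onto its first $n_0$ elements, where $n_0$ is a constant to be chosen. Put $W=\Pi+W'$, with $W'=0$ if $d>d_*$.

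If $d=d_*$, let $L=\lfloor c_0\log_2N\rfloor$ for a small $c_0>0$. For each dyadic cube of side $2^{-l}$ in $[0,1]^d$, let $\omega_{l,j}$ be the $L^2(dx)$-normalised Haar function on that cube which changes sign only in the first coordinate. Define
$$W'=L^{-1/2}\sum_{l=L+1}^{2L}2^{-ld/2}\sum_{j=1}^{2^{ld}}\frac{\omega_{l,j}}p\otimes\frac{\omega_{l,j}}p.$$
The Haar functions are orthonormal and have integral zero, and $1/p$ is bounded on $[0,1]^d$. Hence $W'$ is centred, $\|W'\|\le C$ and $\|W'\|_{\rm op}\to0$.

For $t\in[2^{-l-1},2^{-l}]$, scaling gives $\|\nabla\phi_t*\omega_{l,j}\|_2\ge c/t$, while $\|\phi_t*(v\omega_{l,j})\|_2\le C$. So $G_t(\omega_{l,j})\ge ct^{d-2}$ by (6), and
$$\operatorname{tr}(g_tW')\ge cL^{-1/2}t^{d/2-2}=cL^{-1/2}t^{2b}.$$
Take $c_0$ small enough that $2^{-2L-1}\ge J^{-1/2}$. Summing over the $L$ levels gives
$$\int_{J^{-1/2}}^1\operatorname{tr}(g_tW')\,d\nu\ge c\sqrt{\log N}\qquad(d=d_*).\tag{17}$$

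In both cases, $W=\sum_jw_je_j\otimes e_j$ is a finite sum with $w_j\ge0$ and bounded $e_j\in L_0^2(p)$. For small $c_0$ and large $N$,
$$\|W\|_{\rm op}\le2,\qquad\|W\|\le\sqrt{n_0}+C,\qquad\sum_jw_j\|e_j\|_\infty^2\le N^{1/4}.\tag{18}$$

Take constants $\gamma\in(0,1/3)$ and $\eta>0$. Put $n_2=\lceil\gamma N\rceil$ and $n_1=N-n_2$, and define
$$S=\frac1{\sqrt N}\sum_{i\le n_1}\delta_{X_i},\qquad WS=\sum_jw_jS(e_j)e_j,\qquad f=\frac{\eta\sqrt N}{n_2}WS.$$
By (18), $\mathbb E\|f\|_\infty\le\eta\gamma^{-1}N^{-1/4}$. So the event $\|f\|_\infty\le N^{-1/8}$ has probability tending to one. Off this event, replace $f$ by zero.

Apply Lemma C.3 with $I=\{n_1+1,\dots,N\}$, and call the result $X'$. The Kullback–Leibler divergence of its law from that of $X$ is at most
$$n_2\,\mathbb E\|f\|^2\le\eta^2\|W\|^2/\gamma.\tag{19}$$
Set
$$S'=\frac{n_2-1}{n_2\sqrt N}\sum_{i>n_1}(\delta_{X'_i}-fp),\qquad Q_t=(S+S')(g_tWS).$$
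The terms $g_t(\mu_i,\mu_j)$ in Lemma C.3 are nonnegative. Hence, with probability tending to one, for all $t$,
$$Z^{X'}(g_t)-Z^X(g_t)\ge2\eta Q_t+\mathcal R''_t,\qquad\text{where }\mathbb E\|\mathcal R''\|_*\to0.\tag{20}$$

**Step 4: a lower bound on $Q_t$.** Let $A$ be a bounded operator on $L_0^2(p)$, and let $W_0$ be any of $\Pi,W',W$. Splitting the double sum over sample points into its off-diagonal and diagonal parts gives
$$S(AW_0S)=\frac{n_1}N\operatorname{tr}(AW_0)+F+F',\qquad\mathbb EF^2\le2\|AW_0\|^2,\quad\mathbb EF'^2\le N^{-1/2}\|A\|_{\rm op}^2.\tag{21}$$
The last bound uses $\sum_jw_j\|e_jAe_j\|\le N^{1/4}\|A\|_{\rm op}$, from (18). Given the first $n_1$ points, $S'(u)$ has mean zero and variance at most $4\gamma\|u\|^2$ for $u\in L_0^2(p)$. Therefore
$$\mathbb E\,S'(AW_0S)^2\le4\gamma\|AW_0\|^2.\tag{22}$$
Put $\Theta_t=\frac14\operatorname{tr}(g_tW')\ge0$. We prove three estimates, with constants independent of $n_0$, $\gamma$ and $\eta$.

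*(a) Small scales.* Let $\bar Q_t=\frac{n_1}N\operatorname{tr}(g_tW)\ge2\Theta_t$. Since $g_t$ and $W$ are positive semidefinite,
$$\|g_tW\|^2\le\|g_t\|_{\rm op}\|W\|_{\rm op}\operatorname{tr}(g_tW)\le4\|g_t\|_{\rm op}\bar Q_t.$$
By (21) and (22), $Q_t=\bar Q_t+\widetilde F+F'$, where $\mathbb E\widetilde F^2\le C\|g_t\|_{\rm op}\bar Q_t$ and $\mathbb E|F'|\le\|g_t\|_{\rm op}$. If $\bar Q_t=0$, then $\widetilde F=0$. Otherwise $\widetilde F\ge-\bar Q_t/2-\widetilde F^2/(2\bar Q_t)$. In either case,
$$\mathbb E(Q_t-\Theta_t)_-\le C\|g_t\|_{\rm op}\le Ct^{d-2}\qquad(t\le1).\tag{23}$$

*(b) Other scales.* Let $V_t=\langle\Pi S,g_t\Pi S\rangle_{L^2(p)}\ge0$. Then $Q_t=V_t+\frac{n_1}N\operatorname{tr}(g_tW')+H(g_t)$, where
$$H(h)=S\big((\mathrm{Id}-\Pi)h\Pi S\big)+\Big[S(hW'S)-\frac{n_1}N\operatorname{tr}(hW')\Big]+S'(hWS).$$
The operator $(\mathrm{Id}-\Pi)h\Pi$ has trace zero. So (21) and (22) give, for centred $h$,
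$$\mathbb E|H(h)|\le C\|(\mathrm{Id}-\Pi)h\|+C\big(\sqrt\gamma+\|W'\|_{\rm op}+N^{-1/4}\big)\|h\|.\tag{24}$$

*(c) A margin at large scales.* There is $c_1=c_1(\varepsilon)>0$ such that, for every sufficiently large fixed $n_0$ and all large $N$,
$$\mathbb P\Big(\inf_{t\ge1}V_t\ge c_1\Big)\ge1-\varepsilon.\tag{25}$$

To prove this, let $v_1$ be the first component of $v$, and put $\varphi_t=v_1K_t+\partial_1K_t$. The kernel $K_t$ is positive definite with $K_t(0)=1$. The Cauchy–Schwarz inequality in (6) therefore gives $V_t\ge\langle\varphi_t,\Pi S\rangle_{L^2(p)}^2$.

We have $\varphi_t\to v_1$ as $t\to\infty$, and $\|\partial_t\varphi_t\|\le Ct^{-3}$ for $t\ge1$. Also $\mathbb E\langle u,\Pi S\rangle_{L^2(p)}^2\le\|u\|^2$ for every $u$. Hence
$$\mathbb E\sup_{t\ge t_0}\big|\langle\varphi_t-v_1,\Pi S\rangle_{L^2(p)}\big|\le Ct_0^{-2}.$$

The function $v_1\in L^2_0(p)$ is nonzero because $p$ is integrable. By the central limit theorem, $\langle v_1,\Pi S\rangle_{L^2(p)}=S(\Pi v_1)$ is asymptotically normal, with variance at least $\|v_1\|^2/4$ for large $n_0$. We can therefore choose $c_2>0$ and then $t_0\ge1$, independently of $n_0$ and $\gamma$, so that $\inf_{t\ge t_0}V_t\ge c_2$ with probability at least $1-\varepsilon$. For $1\le t\le t_0$, (6) gives $V_t\ge t_0^{-d}V_{t_0}$. This proves (25).

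**Step 5: comparison of the two samples.** Let $\nu_1=\nu([1,\infty))$, and take $c_1$ from (25). We choose the remaining constants in order.

First, since $a>0$, (23) and Markov's inequality provide $\tau\in(0,1)$ such that $\int_0^\tau(Q_t-\Theta_t)_-\,d\nu\le c_1\nu_1/16$ with probability at least $1-\varepsilon$.

Second, take $n_0$ large and $\gamma$ small. By (4), (12), (24) and dominated convergence, for large $N$, with probability at least $1-\varepsilon$,
$$\int_\tau^1|H(g_t)|\,d\nu\le\frac{c_1\nu_1}{16},\qquad\sup_{t\ge1}|H(g_t)|\le\frac{c_1}2.$$
Combining these events with (25), with probability at least $1-3\varepsilon$,
$$\inf_{t\ge1}Q_t\ge\frac{c_1}2,\qquad\int_0^1(Q_t-\Theta_t)_-\,d\nu\le\frac{c_1\nu_1}8.\tag{26}$$

Third, take $\eta$ small. By (18), (19) and Pinsker's inequality, the laws of $X'$ and $X$ are then within $\varepsilon$ in total variation.

Now set $\Xi_t=Z^{X'}(g_t)-Z^Y(g_t)$. By (15), (16), (20) and (26), the following two statements hold with probability at least $1-4\varepsilon$ for large $N$. We have $\Xi_t\ge0$ for all $t\ge1$. For all $u\in[0,1]$, we have
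$$\int_u^\infty\Xi_t\,d\nu\ \ge\ \frac{\eta c_1\nu_1}2+2\eta\int_u^1\Theta_t\,d\nu-C\kappa^2\ell_N\,\mathbf 1\{u<J^{-1/2}\}.$$

Finally, take $\kappa$ small. If $d>d_*$, the first term on the right dominates the last. If $d=d_*$, the second term does, by (17). Thus, on this event,
$$\int_u^\infty\Xi_t\,d\nu\ge0\qquad\text{for every }u\ge0.\tag{27}$$

By (3), for all $\lambda\ge0$ and $b'\in(0,b]$,
$$Z^{X'}_{\lambda,b'}-Z^Y_{\lambda,b'}=\frac{\Gamma(b)}{\Gamma(b')}\int_0^\infty\Xi_t\,t^{2(b-b')}e^{-\lambda^2/t^2}\,\nu(dt).$$
This integral converges absolutely, because the points within each sample are almost surely distinct. The weight $t^{2(b-b')}e^{-\lambda^2/t^2}$ is nonnegative and nondecreasing in $t$, so it is a mixture of indicators of half-lines $(u,\infty)$. By (27), all these differences are nonnegative simultaneously.

Every monotone test therefore satisfies
$$\mathbb P\big(\Delta(Y)=1\big)\le\mathbb P\big(\Delta(X')=1\big)+4\varepsilon\le\mathbb P\big(\Delta(X)=1\big)+5\varepsilon.$$
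Since $\|q_N-p\|_2=\kappa J^{-s}\ge\kappa2^{-s}\rho_N$, replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

### C.4 Proofs of Theorem 3.6 and of the minimax lower bound

Fix $x,y$, and let $F(u)=(u+|x-y|^2)^{-b}$. The sum $\sum_jc_jF(4^j\lambda^2)$ is $(-1)^m\lambda^{2m}$ times the divided difference of $F$ at the nodes $4^j\lambda^2$. By the Hermite–Genocchi formula,
$$\sum_{j=0}^mc_jF(4^j\lambda^2)=\frac{\lambda^{2m}\Gamma(b+m)}{m!\,\Gamma(b)}\,\mathbb E\big(U+|x-y|^2\big)^{-b-m},$$
where $U\in[\lambda^2,4^m\lambda^2]$ is a random variable whose law does not depend on $x,y$.

Up to a positive factor, the statistic is thus $Z(h)$, where $h$ is an average of IMQ Stein kernels with exponent $b+m$ and bandwidths in $[\lambda,2^m\lambda]$. For this exponent, $a$ is replaced by $a'=a-2m$. The choice of $m$ gives $0<d/2-2\le a'<d/2$.

Let $J$ be the largest power of two not exceeding $N^{2/(4s+d)}$, so that $2^m\lambda\le1/J$. By (5), we may take $\sigma=CJ^{d/2-a'}$. If $\|\psi\|_2\ge C_0N^{-2s/(4s+d)}$ with $C_0$ large, Lemma C.2 with exponent $b+m$ and $\theta=a'$ gives
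$$\mathbb E_qZ(h)\ge cNJ^{-a'}\|\psi\|_2^2\ge cC_0^2J^{d/2-a'}.$$
Lemma C.1 now proves Theorem 3.6.

For the minimax lower bound in any dimension, take the functions $\psi_j$ of Step 1 with $J=\lceil N^{2/(4s+d)}\rceil$. Mix the densities $p+\kappa J^{-s}\sum_j\epsilon_j\psi_j$ over independent uniform signs $\epsilon_j$. For small $\kappa$, each of them lies in $\mathcal Q$, at distance $\kappa J^{-s}$ from $p$. The likelihood ratio of the mixture has second moment at most
$$\prod_j\cosh\Big(N\kappa^2J^{-2s}\int\frac{\psi_j^2}p\Big)\le\exp\big(C\kappa^4N^2J^{-4s-d}\big)\le e^{C\kappa^4}.$$
For small $\kappa$, its total variation distance from the null law is therefore less than $1-\alpha-\beta$. Hence every test of level $\alpha$ has uniform separation rate at least $cN^{-2s/(4s+d)}$. ∎
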